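\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle_\mu}

\title{Parameter-Free Temporal Difference Learning at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference (TD) learning with linear function approximation requires a step-size and a trace parameter $\lambda$, and the best choice of each depends on unknown properties of the problem. A recent tuning-free analysis of TD(0) gives a rate that is exponential in the mixing time $\tau$ and quadratic in $1/\omega$, where $\omega$ is the smallest eigenvalue of the feature covariance. We show that neither quantity needs to appear in the algorithm or in the rate. Our method, \emph{fractional TD}, draws $\lambda$ at random for each block of transitions, multiplies the TD($\lambda$) update by $\sqrt{1-\lambda}$, and doubles the block length on a fixed schedule. It uses $O(d)$ time per transition and $O(d)$ memory, without projection or iterate averaging. On a single trajectory of length $T$ with realizable features, after an explicit burn-in, its last iterate estimates the centered value function with mean-squared error $\tilde O(d\ell R(\ell+R)/T)$. Here $\ell$ is the correlation time of the features and $R$ is the span of the value function. We prove a matching lower bound for all $\ell$ and $R$. In particular, one algorithm attains the minimax rate $d\min\{\tau,(1-\gamma)^{-1}\}^3/T$ up to logarithms, in both discounted and average-reward problems. Every fixed $\lambda$ loses a polynomial factor. The upper bound extends to misspecified features.
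\end{abstract}

\section{Introduction}

Estimating the value of a policy from experience is a basic step in reinforcement learning. Temporal difference (TD) learning \citep{sutton} does so at a cost per transition that is linear in the number $d$ of features, and it converges under on-policy sampling \citep{tvr}. Its finite-time behavior depends on the mixing time $\tau$, the smallest eigenvalue $\omega$ of the feature covariance, and the horizon $H=1/(1-\gamma)$. The first two are unknown in practice. We ask whether \emph{a TD algorithm with nothing to tune can be as accurate, in the minimax sense, as any estimator that knows these constants.}

Analyses of TD(0) on a single trajectory usually need $\omega$, $\tau$, or both \citep{bhandari,samsonov,mitra,lee}. \citet{nakul} avoid $\tau$ by storing the data in a replay buffer. \citet{li} obtain a last-iterate guarantee without either constant, using regularization and exponentially decaying step-sizes. Their rate is exponential in $\tau$, which they conjecture to be an artifact, and quadratic in $1/\omega$, which they attribute to adaptivity. Fast rates free of $\omega$ are known for averaged TD(0) with i.i.d.\ samples \citep{kobeissi}, and a leading term free of $\tau$ is known for the last iterate of tabular TD \citep{peng}.

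A second line of work studies statistical optimality. \citet{mou} show that averaged TD($\lambda$) is instance-optimal for estimating its own fixed point. \citet{duan} prove minimax optimality of batch multi-step methods whose look-ahead is chosen according to the problem. For $\gamma=1$, \citet{arda} obtain a linear critic with sample complexity proportional to $d\tau^3$, given a bound on the mixing time, and they prove a matching lower bound. These results leave the look-ahead, or $\lambda$, as a tuning parameter. Rules for removing it have been proposed \citep{konidaris,white}, but we are not aware of minimax guarantees for them.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
\toprule
\textbf{Method} & \textbf{Rate} & \textbf{Parameters needed} & \textbf{Projection} & \textbf{Iterate}\\
\midrule
\citet{bhandari} & $\tilde O(\tau/(\omega^3T))$ & $\omega$ & Yes & Average\\
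\citet{samsonov} & $\tilde O(\tau/(\omega^2T))$ & $\tau$ & No & Average\\
\citet{mitra} & $\tilde O(\tau/(\omega^2T))$ & $\tau,\omega$ & No & Average\\
\citet{lee} & $\tilde O(\tau^2/(\omega T))$ & $\tau$ & No & Average\\
\citet{li} & $\tilde O(e^{O(\tau)}/(\omega^2T))$ & None & No & Last\\
\midrule
Theorem~\ref{thm:main} & $\tilde O(d\ell R(\ell+R)/T)$ & None & No & Last\\
Theorem~\ref{thm:lower} & $\Omega(d\ell R(\ell+R)/T)$ & \multicolumn{3}{c}{any estimator}\\
\bottomrule
\end{tabular}
\caption{Squared error after burn-in under Markovian sampling, for realizable features. The first five rows use each paper's own error norm and uncentered version of $\omega$, and suppress powers of $H$ and of the norm of the solution. The last two suppress only absolute constants and logarithms of $T$. We always have $\ell,R\le7\min\{\tau,H\}$.}
\label{tab:comparison}
\end{table}

\textbf{Contribution 1.} We introduce fractional TD, which randomizes $\lambda$ so that its mean update is governed by $(I-\gamma P)^{1/2}$ in place of $I-\gamma P$. Its only inputs are $\gamma$ and $T$. Its last iterate has squared error
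\[
O\big(\sqrt\ell\,\varepsilon^2\big)+\tilde O\big(d\,\ell R(\ell+R)/T\big),
\]
where $\varepsilon$ is the error of the best linear approximation, $\ell$ is the correlation time of the features, and $R$ is the span of the value function (Theorem~\ref{thm:main}). The constants $\tau$ and $\omega$ enter only through a burn-in of $\tilde O(\tau\sqrt\ell/\omega)$ transitions.

\textbf{Contribution 2.} We prove that no estimator improves the statistical term by more than logarithmic factors, for any $\ell$ and $R$ (Theorem~\ref{thm:lower}). We also show that no single value of $\lambda$ has this property (Proposition~\ref{prop:fixed}).

Table~\ref{tab:comparison} summarizes the comparison. Section~\ref{sec:setup} defines the problem and the algorithm. Section~\ref{sec:mean} studies the mean-path update, Section~\ref{sec:iid} treats independent blocks, and Section~\ref{sec:markov} treats a single trajectory. Section~\ref{sec:lower} gives the lower bounds. All proofs are in the appendix.

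\section{Problem Formulation}\label{sec:setup}

\paragraph{Markov reward process.}
A fixed policy induces a transition matrix $P$ on a finite state space and a reward $r(s)\in[0,1]$. We observe the features and rewards of $T$ consecutive states, started from an arbitrary distribution.

\begin{assumption}\label{ass:chain}
The chain is irreducible and aperiodic, with stationary distribution $\mu$.
\end{assumption}

Let $\tau=\min\{t\ge1:\max_s d_{\rm TV}(P^t(s,\cdot),\mu)\le1/4\}$. Then every row of $P^t$ is within total variation distance $2^{-\lfloor t/\tau\rfloor}$ of $\mu$ and of every other row \citep[Chapter~4]{levin}. We write $\mu f$ for the mean of $f$ and $f_c=f-\mu f$. The inner product and norm of $L^2(\mu)$ carry the subscript $\mu$. Unmarked norms are Euclidean or operator norms, and $\norm v_S^2=v^\top Sv$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

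Let $\gamma\in(0,1]$, with $H=\infty$ if $\gamma=1$. Put $r_0=0$ if $\gamma<1$ and $r_0=\mu r$ if $\gamma=1$. The value function is
\[
V=\sum_{t\ge0}\gamma^tP^t(r-r_0),\qquad\text{so that}\qquad V=r-r_0+\gamma PV .
\]

\paragraph{Linear value function approximation.}
We approximate $V$ by $V_w=w^\top\phi$ and measure the error by $\Var_\mu(V_w-V)$. This ignores additive constants, which do not affect policy improvement and are arbitrary when $\gamma=1$. For $\gamma<1$ we will also estimate the constant.

\begin{assumption}\label{ass:phi}
The feature map $\phi$ takes values in $\R^d$, is not constant, and satisfies $\norm{\phi(s)}\le1$.
\end{assumption}

Let $\Sigma=\mu(\phi_c\phi_c^\top)$ and let $\omega$ be its smallest nonzero eigenvalue. Write $f_w=w^\top\phi_c$ and $\varepsilon^2=\min_w\Var_\mu(V_w-V)$. The features are \emph{realizable} if $\varepsilon=0$. Our algorithm uses only differences of feature vectors, which lie in the range of $\Sigma$. We restrict to that range and assume $\Sigma\succeq\omega I$ from now on.

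\begin{definition}
The \emph{correlation time} of the features and the \emph{span} of the value function are
\[
\ell=\max_{w\neq0}\ \max_{0\le\beta\le\gamma}\ \sum_{k\ge0}\beta^k\frac{\ip{f_w}{P^kf_w}}{\norm{f_w}_\mu^2},
\qquad R=\max\{1,\ \max V-\min V\}.
\]
\end{definition}

By Lemma~\ref{lem:mix},
\begin{equation}\label{eq:lR}
1\le\ell\le\min\{H,7\tau\},\qquad 1\le R\le\min\{H,2\tau\}.
\end{equation}
Both can be far smaller than these bounds. For example, adding an independent slow component that affects neither features nor rewards increases $\tau$ and leaves $\ell$ and $R$ unchanged.

\paragraph{Fractional TD.}
Given $T\ge2$, let $L=\lceil\log_2T\rceil$ and $\eta=1/(10^4L)$. Let $M=2^J$ be the largest power of two not exceeding $T/(6L)$.
\begin{enumerate}
\item Skip $\lfloor T/4\rfloor$ states. Average the features and rewards over the next $\lfloor T/4\rfloor$ states (the \emph{pilot}) to get $\bar\phi$ and $\bar r$. Set $w=0$.
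\item For stages $j=0,\dots,J$, set $m=2^j$ and process $M/m$ blocks as follows.
\begin{enumerate}
\item Draw $\theta$ uniformly from $[0,L]$ and set $\lambda=\tanh^2\theta$.
\item Skip $m$ states and call the next ones $s_1,\dots,s_{2m}$. Put $x_t=\phi(s_t)-\bar\phi$ and $y_t=r(s_t)-\bar r$.
\item With $z_0=0$, form the traces $z_t=\gamma\lambda z_{t-1}+x_t$ for $t\le m$, and the TD errors
\[
\delta_t=y_t+\gamma w^\top x_{t+1}-w^\top x_t\quad(t<m),\qquad
\delta_m=\sum_{k=0}^{m}\gamma^ky_{m+k}-w^\top x_m .
\]
\item Update $w\leftarrow w+\eta\,g(w)$, where $\displaystyle g(w)=\frac{\sqrt{1-\lambda}}{m}\sum_{t=1}^m\delta_tz_t$.
\end{enumerate}
\item Return the last iterate $\hat w$.
\end{enumerate}
The stages consume $3M(J+1)\le T/2$ states, and everything is computed in one pass with $O(d)$ memory. A block is an ordinary TD($\lambda$) update on centered data, except that its last error uses an observed return. The step-size per transition halves from one stage to the next, so the schedule is a stagewise form of the exponential schedule used by \citet{li}; see also \citet{ge}. Centering is used by \citet{naik} and \citet{kobeissi}, among others.

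\section{Random traces with the mean-path update}\label{sec:mean}

The design has a simple motivation. A trace with memory $n=1/(1-\lambda)$ has noise variance at most proportional to $n$, and it gives a signal of constant order once $n$ exceeds $\ell$. Multiplying by $n^{-1/2}$ puts all memories at the same noise level. Since $\log n$ is roughly uniform, the right memory is drawn a fraction $1/L$ of the time, whatever $\ell$ is.

To describe the resulting mean update, write $\sqrt{1-z}=1-\sum_{k\ge1}p_kz^k$ for $|z|\le1$. Here $p_k=\Gamma(k-\frac12)/(2\sqrt\pi\,k!)=O(k^{-3/2})$ and $\sum_kp_k=1$. Define
\[
\cB(f,h)=\ip{f}{(I-\gamma P)^{1/2}h}=\ip fh-\sum_{k\ge1}p_k\gamma^k\ip f{P^kh},\qquad \cE(f)=\cB(f,f).
\]

\begin{lemma}\label{lem:half}
For all functions $f,h$ and all $w\in\R^d$,
\[
|\cB(f,h)|^2\le2\,\cE(f)\cE(h),\qquad 0\le\cE(f)\le2\norm f_\mu^2,\qquad \cE(f_w)\ge\frac{\norm{f_w}_\mu^2}{8\sqrt\ell}.
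\]
There is a unique $w^\circ$ whose residual $q=V_c-f_{w^\circ}$ satisfies $\cB(f_w,q)=0$ for all $w$. Moreover, $\cE(q)\le4\varepsilon^2$ and $\norm q_\mu^2\le33\sqrt\ell\,\varepsilon^2$.
\end{lemma}

The first inequality is a \emph{sector condition}: $\cB$ obeys the Cauchy--Schwarz inequality up to a factor $\sqrt2$. On reversible chains, TD(0) is a gradient method \citep{ollivier}. The sector condition is a substitute for that symmetry which holds on every chain.

We next relate a block to $\cB$. Let $X$ have rows $x_1^\top,\dots,x_m^\top$. Let $\sU_m$ be the shift on $\R^m$, given by $(\sU_mv)_t=v_{t+1}$ with $v_{m+1}=0$. Set
\[
K=I-\sum_{k\ge1}(1-\lambda)\lambda^{k-1}\gamma^k\sU_m^k,\qquad
\hat A=\frac{\sqrt{1-\lambda}}mX^\top KX,\qquad \kappa=\frac{\pi}{2L}.
\]
For a stationary block, write $\mathbf f=(f(s_t))_{t\le m}$ and define $\cB_m(f,h)=\kappa^{-1}\E\big[\frac{\sqrt{1-\lambda}}m\mathbf f^\top K\mathbf h\big]$.

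\begin{lemma}\label{lem:block}
On every path, $g(w)=g(0)-\hat Aw$, all iterates satisfy $\norm w\le T$, and
\begin{equation}\label{eq:coco}
\max\{\norm{\hat Av}^2,\norm{\hat A^\top v}^2\}\le8\,v^\top\hat Av\qquad\text{for all }v .
\end{equation}
In addition, $|\cB_m(f,h)-\cB(f_c,h_c)|\le Cm^{-1/2}\norm f_\mu\norm h_\mu+\ell^{-1/2}|\mu f|\,|\mu h|$.
\end{lemma}

Define the matrix $A$ by $a^\top Ab=\kappa\cB(f_a,f_b)$, and let $S=(A+A^\top)/2$. For $L\ge2$, Lemma~\ref{lem:half} gives
\begin{equation}\label{eq:sector}
\frac{\kappa}{8\sqrt\ell}\,\Sigma\preceq S\preceq2I,\qquad |a^\top Ab|\le2\norm a_S\norm b_S .
\end{equation}

\section{Exponential schedule with independent blocks}\label{sec:iid}

The sector condition yields a last-iterate estimate that does not involve $\omega$.

\begin{lemma}\label{lem:smooth}
Let $Q=I-\eta A$. For all $k\ge0$,
\[
\norm{S^{1/2}Q^k}^2\le\frac8{\eta(k+1)},\qquad \norm{S^{1/2}Q^kS^{1/2}}\le\frac{16}{\eta(k+1)} .
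\]
\end{lemma}

Now consider the recursion $e_{k+1}=(I-\eta\hat A_k)e_k+\eta\zeta_k$ over stages $j=j_*,\dots,J$, with $N_j=M/2^j$ steps in stage $j$. Suppose that the pairs $(\hat A_k,\zeta_k)$ are independent, and identically distributed within each stage. Suppose also that every $\hat A_k$ satisfies \eqref{eq:coco} and
\begin{equation}\label{eq:close}
|a^\top(\E\hat A_k-A)b|\le\eta\norm a_S\norm b_S\qquad\text{for all }a,b .
\end{equation}
Write $\zeta^{(j)}$ for a noise vector from stage $j$. The next lemma covers the three kinds of noise that we will meet.

\begin{lemma}\label{lem:lsa}
If $e_0=0$, the last iterate $e$ satisfies the following bounds.
\begin{enumerate}
\item[(a)] If $\E\zeta^{(j)}=0$ and $\E\zeta^{(j)}\zeta^{(j)\top}\preceq\sigma^22^{-j}S$ for all $j$, then $\E\norm e_S^2\le CLd\sigma^2/M$.
\item[(b)] In general, $\E\norm e_S^2\le C\sum_j\big(\E\norm{\zeta^{(j)}}^2+N_j\norm{\E\zeta^{(j)}}^2\big)$.
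\item[(c)] If $\E\norm{\zeta^{(j)}}^2\le\Delta^2$ and $\norm{\E\zeta^{(j)}}_{S^{-1}}\le\Delta/L$ for all $j$, then $\E\norm e_S^2\le C\Delta^2$.
\end{enumerate}
\end{lemma}

\section{Handling a single trajectory}\label{sec:markov}

Throughout this section we assume the burn-in condition
\begin{equation}\label{eq:burn}
T\ge C_1L^6\,\tau\sqrt\ell/\omega .
\end{equation}
Let $m_*=2^{j_*}$ be the least power of two with $m_*\ge C_*\tau L^2$. The absolute constant $C_*$ is chosen large enough first, and $C_1$ afterwards. In particular, $m_*\le M$. The index $j_*$ is used only in the analysis.

Before stage $j_*$ the blocks may be strongly dependent, and we use only the bound $\norm w\le T$. From stage $j_*$ on they are nearly independent. We therefore study the \emph{restarted process}. In it, the first state of the pilot, and the state $s_1$ of each block with $m\ge m_*$, are drawn from $\mu$ independently of the past.

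A bar denotes an average over the pilot. The centering errors are
\[
u=\mu\phi-\bar\phi,\qquad \nu=r_0+(1-\gamma)\bar V-\bar r,\qquad \upsilon_m=\frac{\min\{m,H\}}m\norm u^2 .
\]

\begin{lemma}\label{lem:pilot}
In the restarted process, $\E\upsilon_m\le C\ell/T$ for $m_*\le m\le M$. There is an event $\mathcal G$, determined by the pilot and of probability at least $1-6T^{-5}$, on which
\[
\norm u^2\le C\tau L/T,\qquad(\mu V-\bar V)^2\le CR^2\tau L/T,\qquad\nu^2\le CRL/T .
\]
\end{lemma}

The update at $w^\circ$ splits into transition noise, centering error and approximation error. These match the three parts of Lemma~\ref{lem:lsa}.

\begin{lemma}\label{lem:noise}
Condition on a pilot in $\mathcal G$, and let $\Delta^2=\kappa(\varepsilon^2+\ell^{-1/2}\norm{q-\bar q}_\mu^2)$. A stationary block with $m_*\le m\le M$ satisfies \eqref{eq:close}, and $g(w^\circ)=\zeta^1+\zeta^2+\zeta^3$, where
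\begin{gather*}
\E\zeta^1=0,\qquad \E\zeta^1(\zeta^1)^\top\preceq\frac{CR(\ell+R)}m\,\Sigma,\\
\E\norm{\zeta^2}^2+\frac Mm\norm{\E\zeta^2}^2\le CR\Big(\upsilon_m+\frac{\ell L}T\Big),\\
\E\norm{\zeta^3}^2\le C\Delta^2,\qquad\norm{\E\zeta^3}_{S^{-1}}\le\Delta/L .
\end{gather*}
\end{lemma}

These lemmas combine into our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $C,C_1$ such that, under Assumptions~\ref{ass:chain} and~\ref{ass:phi} and condition \eqref{eq:burn}, the following holds for every $\gamma\in(0,1]$ and every initial distribution. The last iterate of fractional TD satisfies
\[
\E\,\Var_\mu(V_{\hat w}-V)\le C\sqrt\ell\,\varepsilon^2+CL^4\,\frac{d\,\ell R(\ell+R)}T .
\]
In particular, for realizable features the error is at most $CL^4d\min\{\tau,H\}^3/T$.

If $\gamma<1$, let $\hat V=H\bar r+\hat w^\top(\phi-\bar\phi)$. Then $\E\norm{\hat V-V}_\mu^2$ obeys the displayed bound with the additional term $CLH^2R/T$.
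\end{theorem}

Since $d\le1/\omega$, the statistical term is always $\tilde O(\tau H^2/(\omega T))$. Unlike the earlier rates in Table~\ref{tab:comparison}, it does not deteriorate as $\omega\to0$, stops growing with $\tau$ once $\tau$ exceeds $H$, and stays bounded as $\gamma\to1$. The approximation factor is $O(\sqrt\ell)\le O(\sqrt H)$, compared with the standard bound $1/(1-\gamma^2)$ for the squared error of the TD(0) fixed point.

\paragraph{Technical novelty compared to prior work.}
Non-geometric averages of multi-step returns appear in \citet{konidaris} and \citet{daley}. \citet{dorfman} adapt to the mixing time with random batch lengths. That fractional powers satisfy a sector condition and generate smoothing semigroups is classical \citep{kato,dungey}, and the covariance argument in Lemma~\ref{lem:lsa}(a) follows the least-squares analysis of \citet{bach}. What is new here is that the half power makes TD adaptive. Its curvature is at least of order $\ell^{-1/2}$ (Lemma~\ref{lem:half}), while its noise is bounded uniformly over $\lambda$ (Lemma~\ref{lem:noise}). Closing each block with an observed return makes the update nonexpansive on every path. This replaces the induction over the first $\tau$ steps in \citet{li}, which is the source of their exponential factor.

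The theorem has limitations. It holds in expectation, $T$ must be known, and a fixed fraction of the transitions is skipped. We do not claim that the logarithms, or the factor $\sqrt\ell$ in the burn-in and in the approximation term, are optimal.

\section{Lower bounds}\label{sec:lower}

\subsection{Arbitrary estimators}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $\gamma\in[\frac12,1]$, and let $\ell_0,R_0$ be real numbers with $1\le\ell_0,R_0\le H$. For all sufficiently large $T$, there is a finite family of realizable instances with
\[
\ell\le C\ell_0,\qquad R\le CR_0,\qquad\tau\le C(\ell_0+R_0),
\]
and with $\omega$ bounded below independently of $T$, that has the following property. Every estimator $\hat V$ that knows the family and observes $T$ consecutive states satisfies, on some instance,
\[
\E\,\Var_\mu(\hat V-V)\ge c\,d\,\ell_0R_0(\ell_0+R_0)/T .
\]
If $R_0\le\ell_0$, it suffices that $T\ge d\ell_0^2/R_0$, and the instances have $\omega\ge1/(4d)$.
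\end{theorem}

Taking $\ell_0=R_0=\min\{\tau_0,H\}$ gives the lower bound $cd\min\{\tau_0,H\}^3/T$ over chains with mixing time $O(\tau_0)$. For $\gamma=1$, this special case has the same order as the bound of \citet{arda}. Theorems~\ref{thm:main} and~\ref{thm:lower} show that, after the burn-in, not knowing $\tau$, $\omega$, $\ell$ and $R$ costs at most logarithmic factors in the minimax rate.

\subsection{TD with a fixed trace parameter}

Consider a realizable instance with exactly centered features and rewards. On the stationary chain, let
\begin{equation}\label{eq:xi}
\xi_t=\gamma\big(V(s_{t+1})-PV(s_t)\big)
\end{equation}
and $z_t=\sum_{k\ge0}(\gamma\lambda)^k\phi_c(s_{t-k})$. Put $A_\lambda=\E[z_t(\phi_c(s_t)-\gamma\phi_c(s_{t+1}))^\top]$ and $\Gamma_\lambda=\E[\xi_t^2z_tz_t^\top]$. Least-squares TD($\lambda$) and averaged TD($\lambda$) have asymptotic covariance $A_\lambda^{-1}\Gamma_\lambda A_\lambda^{-\top}$ \citep{konda}. Their asymptotic risk is therefore $\mathcal V_\lambda/T$, where $\mathcal V_\lambda=\tr(\Sigma A_\lambda^{-1}\Gamma_\lambda A_\lambda^{-\top})$.

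\begin{proposition}\label{prop:fixed}
Let $d\ge2$, let $\ell_0\ge R_0\ge1$ be integers, and let $H\ge\max\{2,\ell_0^2\}$. There is a realizable instance with $\tau,\ell\le C\ell_0$ and $R\le R_0$ such that, for every $\lambda\in[0,1)$ and $n=1/(1-\gamma\lambda)$,
\[
\mathcal V_\lambda\ge c\,d\,\ell_0^2R_0\,\max\{n/\ell_0,\ \ell_0^2/n^2\}.
\]
\end{proposition}

Thus a fixed trace is rate-optimal on these classes only if its memory is of order $\ell_0$. If $\ell_0$ may be either $1$ or $\bar\ell$, every fixed $\lambda$ loses a factor of at least $c\bar\ell^{2/3}$ in one of the two cases.

\section{Conclusion}

Randomizing the trace parameter and scaling the update by $\sqrt{1-\lambda}$ removes the need to choose $\lambda$, just as an exponential schedule removes the need to choose the step-size. Together they give a linear-time TD method whose last iterate is minimax optimal up to logarithms, with the mixing time and the feature conditioning confined to the burn-in. The optimal burn-in and high-probability versions of the bound remain open.

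\appendix

\section{Proofs for the mean-path update}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Let $\sU$ be the time shift on the complex $L^2$ space of the two-sided stationary chain, and identify $f$ with $f(s_0)$. Then $\sU$ is unitary and $\langle f,\sU^kh\rangle=\ip f{P^kh}$ for $k\ge0$. Hence $\cB(f,h)=\langle f,\sqrt{1-\gamma\sU}\,h\rangle$. Let $F_f$ be the spectral measure of $f$ on the unit circle, whose total mass is $\norm f_\mu^2$.

Since $1-\gamma z$ has nonnegative real part, $\operatorname{Re}\sqrt{1-\gamma z}\ge|1-\gamma z|^{1/2}/\sqrt2$. Writing $I(f)=\int|1-\gamma z|^{1/2}dF_f$, we get
\[
I(f)/\sqrt2\le\cE(f)\le I(f)\le2\norm f_\mu^2 .
\]
The spectral theorem and Cauchy--Schwarz give $|\cB(f,h)|^2\le I(f)I(h)\le2\cE(f)\cE(h)$.

Now let $f=f_w$, $\delta=1/(8\ell)$ and $G=\{z:|z|=1,\ |1-\gamma z|\le\delta\}$. If $G$ is nonempty, then $\beta:=1-\delta\le\gamma$, and $|1-\beta z|\le2\delta$ on $G$. On the whole circle, $\operatorname{Re}(1-\beta z)^{-1}\ge\delta/|1-\beta z|^2$. The definition of $\ell$ then gives
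\[
\frac{F_f(G)}{4\delta}\le\int\operatorname{Re}\frac1{1-\beta z}\,dF_f\le\ell\norm f_\mu^2 .
\]
So at least half of the mass lies outside $G$, and $\cE(f)\ge\sqrt\delta\,\norm f_\mu^2/(2\sqrt2)=\norm f_\mu^2/(8\sqrt\ell)$. This also shows that the linear system defining $w^\circ$ is nonsingular.

Let $q^*$ be the residual of the orthogonal projection of $V_c$ on $\{f_w\}$, so that $\norm{q^*}_\mu=\varepsilon$. The function $h=q^*-q$ belongs to $\{f_w\}$, so $\cB(h,q)=0$. Therefore $\cE(h)=\cB(h,q^*)$ and $\cE(q)=\cB(q^*,q)$. By the sector condition, both are at most $2\cE(q^*)\le4\varepsilon^2$. Finally, $\norm q_\mu^2=\varepsilon^2+\norm h_\mu^2\le\varepsilon^2+32\sqrt\ell\,\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
The traces are the columns of $X^\top(I-\gamma\lambda\sU_m)^{-1}$, and $K=(I-\gamma\lambda\sU_m)^{-1}(I-\gamma\sU_m)$. Thus, for $v\in\R^m$ and $v_{m+1}=0$,
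\begin{equation}\label{eq:parts}
\sum_{t=1}^mz_t(v_t-\gamma v_{t+1})=\sum_{t=1}^m(z_t-\gamma z_{t-1})v_t=X^\top Kv .
\end{equation}
Taking $v=Xw$ gives $g(w)=g(0)-\hat Aw$. Since $\norm{I-K}\le1$, we have $\norm{Kv}^2\le2v^\top Kv$. Since $\norm X^2\le4m$,
\begin{equation}\label{eq:K}
\Big\|\frac{\sqrt{1-\lambda}}mX^\top Kv\Big\|^2\le8\,\frac{\sqrt{1-\lambda}}m\,v^\top Kv .
\end{equation}
The same holds with $K^\top$ in place of $K$, and \eqref{eq:coco} follows. As $\eta\le1/8$, any matrix satisfying \eqref{eq:coco} also satisfies
\begin{equation}\label{eq:descent}
\max\{\norm{(I-\eta\hat A)v}^2,\norm{(I-\eta\hat A)^\top v}^2\}\le\norm v^2-\eta\,v^\top\hat Av\le\norm v^2 .
\end{equation}
Also $\norm{z_t}\le2m$ and $|y_t|\le1$, so $\norm{g(0)}\le4m$. Summing over blocks gives $\norm w\le4M(J+1)\le T$.

For the last claim, the substitution $\lambda=\tanh^2\theta$ gives $\sqrt{1-\lambda}\,d\theta=d\lambda/(2\sqrt{\lambda(1-\lambda)})$. By the beta integral,
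\[
\frac2\pi\int_0^\infty\sqrt{1-\lambda}\,d\theta=1,\qquad
\frac2\pi\int_0^\infty\sqrt{1-\lambda}\,(1-\lambda)\lambda^{k-1}d\theta=p_k .
\]
Let $a_0$ and $a_k$ be the same expressions with the integrals restricted to $[0,L]$. Then $a_k\le p_k$ and $\sum_{k\ge1}(p_k-a_k)=1-a_0\le2/T$. Counting pairs at lag $k$ gives
\[
\cB_m(f,h)=a_0\ip fh-\sum_{k\ge1}a_k(1-k/m)_+\gamma^k\ip f{P^kh}.
\]
Consequently,
\[
|\cB_m(f,h)-\cB(f,h)|\le\Big(\frac4T+\sum_kp_k\min\{1,k/m\}\Big)\norm f_\mu\norm h_\mu\le\frac C{\sqrt m}\norm f_\mu\norm h_\mu .
\]
It remains to note that $\cB(f,h)=\cB(f_c,h_c)+\sqrt{1-\gamma}\,(\mu f)(\mu h)$, and that $1-\gamma\le1/\ell$ by \eqref{eq:lR}.
\end{proof}

\section{Proofs for independent blocks}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
By \eqref{eq:sector}, $\norm{Av}^2\le8\norm v_S^2$. Hence $\norm{Qv}^2\le\norm v^2-\eta\norm v_S^2$, and
\begin{equation}\label{eq:diss}
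\eta\sum_{i\ge k}\norm{Q^iv}_S^2\le\norm{Q^kv}^2 .
\end{equation}
Fix a unit vector $v$ and put $v_i=AQ^iv=Q^iAv$. The norms $\norm{v_i}$ are nonincreasing, and
\[
\norm{v_i}^2=v_i^\top AQ^iv\le2\norm{v_i}_S\norm{Q^iv}_S .
\]
Sum over $\lfloor k/2\rfloor\le i\le k$, apply Cauchy--Schwarz, and use \eqref{eq:diss} for $Av$ and for $v$:
\[
\frac{k+1}2\norm{v_k}^2\le\frac2\eta\norm{v_{\lfloor k/2\rfloor}} .
\]
So $\alpha_k=\eta(k+1)\norm{v_k}$ satisfies $\alpha_k^2\le8\alpha_{\lfloor k/2\rfloor}$ for all $k\ge0$. By induction $\alpha_k\le8$. Then $\norm{Q^kv}_S^2=(Q^kv)^\top v_k\le8/(\eta(k+1))$, which is the first claim.

The same argument applied to $A^\top$ gives the same bound on $\norm{Q^kS^{1/2}}^2$. Writing $Q^k=Q^{\lceil k/2\rceil}Q^{\lfloor k/2\rfloor}$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lsa}]
First allow any deterministic $e_0$. Let $b_k=\E\zeta_k$ and $E_k=\E\norm{e_k}_S^2$. We have
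\[
e_{k+1}=Qe_k-\eta(\E\hat A_k-A)e_k+\eta b_k+\eta n_k,\qquad n_k=(\E\hat A_k-\hat A_k)e_k+\zeta_k-b_k .
\]
The $n_k$ are martingale differences. By \eqref{eq:coco} and \eqref{eq:close}, $\E\norm{n_k}^2\le32E_k+2\E\norm{\zeta_k}^2$. There are at most $T$ steps, so $\sum_{i<k}1/(k-i)\le2L$.

Unrolling writes $e_k$ as a sum of four terms. By Lemma~\ref{lem:smooth}, the second and fourth satisfy
\begin{align*}
\E\Big\|\eta\sum_{i<k}Q^{k-1-i}(\E\hat A_i-A)e_i\Big\|_S^2&\le\E\Big(\sum_{i<k}\frac{16\eta\norm{e_i}_S}{k-i}\Big)^2\le512\eta^2L\sum_{i<k}\frac{E_i}{k-i},\\
\E\Big\|\eta\sum_{i<k}Q^{k-1-i}n_i\Big\|_S^2&\le\sum_{i<k}\frac{8\eta\,(32E_i+2\E\norm{\zeta_i}^2)}{k-i}.
\end{align*}
Since $4(512\eta^2L+256\eta)\le1/(8L)$,
\begin{gather*}
E_k\le\frac1{8L}\sum_{i<k}\frac{E_i}{k-i}+64F_k,\\
F_k:=\frac{\norm{e_0}^2}{\eta(k+1)}+\eta\sum_{i<k}\frac{\E\norm{\zeta_i}^2}{k-i}+\Big(\eta\sum_{i<k}\norm{Q^{k-1-i}b_i}_S\Big)^2 .
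\end{gather*}
This has two consequences. First, $\max_kE_k\le128\max_kF_k$. Second, since $\sum_{i<k}\frac1{(i+1)(k-i)}\le\frac{4L}{k+1}$, induction gives
\begin{equation}\label{eq:hom}
E_k\le\frac{128\norm{e_0}^2}{\eta(k+1)}\qquad\text{if all }\zeta_i=0 .
\end{equation}

For (b), Lemma~\ref{lem:smooth} gives
\[
\eta\sum_{i<k}\norm{Q^{k-1-i}b_i}_S\le\sum_{i<k}\sqrt{\frac{8\eta}{k-i}}\,\norm{b_i}\le2\sum_j\sqrt{8\eta N_j}\,\norm{\E\zeta^{(j)}} .
\]
The middle term of $F_k$ is at most $2\eta L\max_j\E\norm{\zeta^{(j)}}^2$. There are at most $L$ stages and $\eta L\le1$, so (b) follows by Cauchy--Schwarz. For (c), use instead
\[
\eta\sum_{i<k}\norm{Q^{k-1-i}b_i}_S\le\sum_{i<k}\frac{16\norm{b_i}_{S^{-1}}}{k-i}\le32\Delta .
\]

For (a), write $e=\sum_je^{(j)}$, where $e^{(j)}$ is obtained by keeping only the noise of stage $j$. During that stage the corresponding iterate has mean zero, so its covariance $G_k$ obeys
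\[
G_{k+1}=\E\big[(I-\eta\hat A_k)G_k(I-\eta\hat A_k)^\top\big]+\eta^2\E\zeta_k\zeta_k^\top .
\]
By \eqref{eq:descent} and \eqref{eq:close}, $\E[(I-\eta\hat A_k)(I-\eta\hat A_k)^\top]\preceq I-\eta S/2$. Induction then gives $G_k\preceq2\eta\sigma^22^{-j}I$.

Exactly $N_j-1$ steps follow stage $j$, and they are independent of it. Applying \eqref{eq:hom} to these steps,
\[
\E\norm{e^{(j)}}_S^2\le\frac{128\cdot2d\eta\sigma^22^{-j}}{\eta N_j}=\frac{256\,d\sigma^2}M .
\]
Conditionally on all later stages, $e^{(j)}$ has mean zero and each $e^{(j')}$ with $j'>j$ is fixed. The cross terms therefore vanish, and summing over $j$ proves (a).
\end{proof}

\section{Proofs for a single trajectory}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Let $n_0=\lfloor T/4\rfloor$. Apply Lemma~\ref{lem:conc} to $h=\phi_c/2$ and to $h=V_c/R$, in both cases with $G=\sum_{k\ge0}P^kh$ and $D=2\tau$. Apply it also to
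\[
h=\gamma(V-PV)=r-r_0-(1-\gamma)V,
\]
with $G=\gamma(V-\min V)$ and $D=R$. This function is bounded by $1$ (Lemma~\ref{lem:var}) and has pilot average $-\nu$. The three applications define $\mathcal G$.

For the expectation bound we use a resolvent decomposition, as in \citet{kv}. Let $n=\min\{m,H\}$ and $\beta=1-1/n\le\gamma$. For a coordinate $f$ of $\phi_c$, put $h=\sum_k\beta^kP^kf$. Then $f=h/n+\beta(h-Ph)$, so
\[
\norm h_\mu^2/n+\beta\ip h{h-Ph}=\ip fh\le\ell\norm f_\mu^2 .
\]
Both terms on the left are nonnegative. The sum of $f$ over the pilot $s_1,\dots,s_{n_0}$ equals
\[
\frac1n\sum_th(s_t)+\beta\sum_t\big(h(s_{t+1})-Ph(s_t)\big)+\beta\big(h(s_1)-h(s_{n_0+1})\big).
\]
By Lemma~\ref{lem:mix}, the first term has second moment at most $14\tau n_0\ell\norm f_\mu^2/n$. The second is a martingale. Since $\norm h_\mu^2-\norm{Ph}_\mu^2\le2\ip h{h-Ph}$, its second moment is at most $2n_0\ell\norm f_\mu^2$. The third has second moment at most $4n\ell\norm f_\mu^2$.

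Sum over coordinates, using $\tr\Sigma\le1$ and $n\le n_0$. This gives $\E\norm u^2\le C\ell(1+\tau/n)/T$. Hence $\E\upsilon_m\le C\ell(n+\tau)/(mT)\le C\ell/T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
All expectations are conditional on the pilot. By \eqref{eq:lR}, $\tau,\ell,R\le m$.

\emph{The mean matrix.} Let $x=\phi-\bar\phi$, so that $a^\top x=f_a+a^\top u$ and $|a^\top u|\le\norm{f_a}_\mu\norm u/\sqrt\omega$. On $\mathcal G$, the quantities $\sqrt{\ell/m}$ and $\norm u/\sqrt\omega$ are below any prescribed constant multiple of $\eta$ once $C_*$ and $C_1$ are large. Hence $\norm{a^\top x}_\mu\le2\norm{f_a}_\mu$, and Lemma~\ref{lem:block} gives, for every function $h$,
\begin{equation}\label{eq:pert}
|\cB_m(a^\top x,h)-\cB(f_a,h_c)|\le\frac\eta{16\sqrt\ell}\norm{f_a}_\mu\norm h_\mu .
\end{equation}
Since $a^\top\E\hat A\,b=\kappa\cB_m(a^\top x,b^\top x)$, taking $h=b^\top x$ and using \eqref{eq:sector} proves \eqref{eq:close}.

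\emph{Decomposition of the update.} Extend the block by one auxiliary state $s_{2m+1}$, and put $z_t=\gamma^{t-m}z_m$ for $m<t\le2m$. Let $\tilde V=V-\bar V$ and $\tilde q=q-\bar q$. Then $|\tilde V|\le R$ and $\tilde V=(w^\circ)^\top x+\tilde q$. With $\xi_t$ as in \eqref{eq:xi}, the Bellman equation reads
\[
y_t=\tilde V(s_t)-\gamma\tilde V(s_{t+1})+\xi_t+\nu .
\]
We have $g(0)=\frac{\sqrt{1-\lambda}}m\sum_{t\le2m}z_ty_t$, and $z_t-\gamma z_{t-1}=0$ for $t>m$. Summation by parts and \eqref{eq:parts} give
\begin{equation}\label{eq:decomp}
g(w^\circ)=\frac{\sqrt{1-\lambda}}m\Big[\sum_{t=1}^{2m}z_t\xi_t-\gamma z_{2m}\tilde V(s_{2m+1})+\nu\sum_{t=1}^{2m}z_t+X^\top K\tilde{\mathbf q}\Big].
\end{equation}
Write $z_t=z_t^c+c_tu$, where $z_t^c$ is the trace of $\phi_c$ and $c_t$ is the trace of the constant $1$. Let $\zeta^0$ consist of the first two terms of \eqref{eq:decomp}, with $z^c$ in place of $z$. Let $\zeta^1=\zeta^0-\E\zeta^0$, let $\zeta^3$ be the last term of \eqref{eq:decomp}, and let $\zeta^2$ be the remainder.

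\emph{Transition noise.} Fix $\lambda$ and $a\in\R^d$. Put $\beta=\gamma\lambda$, $f=f_a$ and $Z_t=a^\top z_t^c$. On a two-sided extension of the block, $Z_t^\infty=\sum_{k\ge0}\beta^kf(s_{t-k})$ satisfies
\begin{equation}\label{eq:Zinf}
\E(Z_t^\infty)^2=\frac{\norm f_\mu^2+2\sum_{k\ge1}\beta^k\ip f{P^kf}}{1-\beta^2}\le\frac{2\ell\norm f_\mu^2}{1-\beta}.
\end{equation}
For $t\le m$ we have $Z_t=Z_t^\infty-\beta^tZ_0^\infty$, and $|Z_t|$ is nonincreasing for $t\ge m$. Since $1-\lambda\le1-\beta$,
\begin{equation}\label{eq:Z}
(1-\lambda)\,\E Z_t^2\le8\ell\norm f_\mu^2\qquad(t\le2m).
\end{equation}
Let $D_t=R^2-(V(s_t)-\min V)^2\in[0,R^2]$. By martingale orthogonality, Lemma~\ref{lem:var}, and summation by parts,
\begin{align*}
\E\Big(\sum_{t=1}^{2m}Z_t\xi_t\Big)^2
&\le2R\sum_t\E Z_t^2+\gamma^2\,\E\sum_tZ_t^2(D_t-D_{t+1})\\
&\le2R\sum_t\E Z_t^2+R^2\sum_t\E(Z_t^2-Z_{t-1}^2)_+ .
\end{align*}
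For $t\le m$, convexity gives $Z_t^2\le\beta Z_{t-1}^2+f(s_t)^2/(1-\beta)$. For $t>m$ the positive part vanishes. With \eqref{eq:Z}, this yields
\[
(1-\lambda)\,\E\Big(\sum_{t=1}^{2m}Z_t\xi_t\Big)^2\le m(32\ell R+R^2)\norm f_\mu^2 .
\]
Also $(1-\lambda)\E[Z_{2m}^2\tilde V(s_{2m+1})^2]\le8\ell R^2\norm f_\mu^2\le8mR^2\norm f_\mu^2$. Both bounds are uniform in $\lambda$, and they prove the claim for $\zeta^1$.

\emph{Centering error.} The map $\Psi(\zeta)=(\E\norm\zeta^2+\frac Mm\norm{\E\zeta}^2)^{1/2}$ is a norm, so we may bound the five parts of $\zeta^2$ separately. Since $0\le c_t\le\min\{m,1/(1-\beta)\}$, we have $(1-\lambda)c_t^2\le\min\{m,H\}$. Hence
\[
(1-\lambda)c_t^2\norm u^2\le m\upsilon_m .
\]
We also use $M\le T/L$ and the bounds that define $\mathcal G$.
\begin{enumerate}
\item The part $\frac{\sqrt{1-\lambda}}mu\sum_tc_t\xi_t$ has mean zero. As $\E\xi_t^2\le2R$, it has $\Psi^2\le4R\upsilon_m$.
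\item The part $-\frac{\sqrt{1-\lambda}}m\gamma c_{2m}u\tilde V(s_{2m+1})$ has second moment at most $R^2\upsilon_m/m$. Its mean has squared norm at most $(\mu V-\bar V)^2\upsilon_m/m$. So $\Psi^2\le(R^2/m+CR^2\tau/m^2)\upsilon_m\le CR\upsilon_m$.
\item The part $\frac{\sqrt{1-\lambda}}m\nu u\sum_tc_t$ has squared norm at most $4\nu^2m\upsilon_m$. So $\Psi^2\le8M\nu^2\upsilon_m\le CR\upsilon_m$.
\item The part $\frac{\sqrt{1-\lambda}}m\nu\sum_tz_t^c$ has mean zero. By \eqref{eq:Z} and $\tr\Sigma\le1$, it has $\Psi^2\le32\ell\nu^2\le CR\ell L/T$.
\item The last part is the constant $\E\zeta^0$. We have $\E[z_m^c\mid\lambda]=0$, $\norm{z_m^c}\le2m$, and $|P^{m+1}\tilde V-\mu\tilde V|\le R\,2^{-\lfloor m/\tau\rfloor}\le RT^{-6}$. So $\norm{\E\zeta^0}\le2RT^{-6}$ and $\Psi^2\le R/T$.
\end{enumerate}

\emph{Approximation error.} By \eqref{eq:K} and Lemmas~\ref{lem:half} and~\ref{lem:block},
\[
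\E\norm{\zeta^3}^2\le8\kappa\cB_m(\tilde q,\tilde q)\le8\kappa\big(\cE(q)+C\ell^{-1/2}\norm{\tilde q}_\mu^2\big)\le C\Delta^2 .
\]
Finally, $a^\top\E\zeta^3=\kappa\cB_m(a^\top x,\tilde q)$ and $\cB(f_a,q)=0$. By \eqref{eq:pert} and \eqref{eq:sector}, $|a^\top\E\zeta^3|\le\eta\Delta\norm a_S$. Hence $\norm{\E\zeta^3}_{S^{-1}}\le\Delta/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Reduction to the restarted process.} Each restart is preceded by at least $m_*$ skipped states, and there are at most $T$ restarts. Coupling them one at a time shows that the data used by the algorithm under the two processes are within total variation distance $T2^{-\lfloor m_*/\tau\rfloor}\le T^{-5}$.

By Lemma~\ref{lem:block}, we always have $\Var_\mu(V_{\hat w}-V)\le4T^2$, and $|\hat V-V|\le H+2T$ when $\gamma<1$. Passing to the restarted process and discarding the complement of $\mathcal G$ therefore changes the two risks by at most $C/T$ and $CH^2/T$, respectively. Both amounts are absorbed in the stated bounds.

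\emph{The error recursion.} Condition on a pilot in $\mathcal G$ and on all stages before $j_*$. From then on, $e=w-w^\circ$ follows the recursion of Section~\ref{sec:iid} with $\zeta=g(w^\circ)$. By linearity, its final value is the sum of four terms, driven by the initial value and by $\zeta^1$, $\zeta^2$ and $\zeta^3$.

Since $\varepsilon\le\norm{V_c}_\mu\le R$, Lemma~\ref{lem:half} and \eqref{eq:burn} give $\norm{w^\circ}\le CR\ell^{1/4}/\sqrt\omega\le T$. So the initial value has norm at most $2T$. By \eqref{eq:descent}, \eqref{eq:close} and \eqref{eq:sector}, each step multiplies the expected squared norm of the first term by at most $1-\eta\kappa\omega/(16\sqrt\ell)$. Stage $j_*$ alone has at least $T/(24C_*\tau L^3)$ steps. The first term therefore has expected squared norm at most
\[
4T^2\exp\Big(-\frac{c\,\omega T}{C_*\tau\sqrt\ell\,L^5}\Big)\le T^{-2},
\]
provided that $C_1$ is large.

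Apply the three parts of Lemma~\ref{lem:lsa} to the other terms. By Lemma~\ref{lem:noise} and \eqref{eq:sector}, part (a) holds with $\sigma^2=CL\sqrt\ell\,R(\ell+R)$. As $M\ge T/(12L)$, the conditional expectation of $\norm e_S^2$ is at most
\[
C\Big(\frac{L^3d\sqrt\ell\,R(\ell+R)}T+R\sum_{j=j_*}^J\Big(\upsilon_{2^j}+\frac{\ell L}T\Big)+\Delta^2\Big).
\]

\emph{Averaging over the pilot.} By Lemma~\ref{lem:pilot}, the middle term has expectation at most $CL^2R\ell/T$. Jensen's inequality gives $\E\bar q^2\le\norm q_\mu^2$. Hence $\E\norm{\tilde q}_\mu^2\le66\sqrt\ell\,\varepsilon^2$ and $\E\Delta^2\le C\kappa\varepsilon^2$. Multiplying by $8\sqrt\ell/\kappa$ and using \eqref{eq:sector},
\[
\E\big[\norm{f_e}_\mu^2\mathbf 1_{\mathcal G}\big]\le C\sqrt\ell\,\varepsilon^2+CL^4\frac{d\,\ell R(\ell+R)}T .
\]
The first claim follows from $\Var_\mu(V_{\hat w}-V)=\norm{f_e-q}_\mu^2$ and Lemma~\ref{lem:half}. The second follows from \eqref{eq:lR}.

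For $\gamma<1$, we have $\hat V-V=e^\top x-\tilde q-H\nu$. On $\mathcal G$, $\norm{e^\top x}_\mu\le2\norm{f_e}_\mu$ and $\nu^2\le CRL/T$. This gives the last claim.
\end{proof}

\section{Proofs for the lower bounds}

Let $k=d-1$. For $1\le x\le H$, define $h(x)=1/(1-\gamma+\gamma/x)$, which lies in $[x/2,x]$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use two families indexed by $\alpha\in\{-a,a\}^k$, where $a\le1/2$ is chosen below. Some states carry a label $(i,\sigma)\in[k]\times\{\pm1\}$. Let $\chi_i$ equal $\sigma$ on states with index $i$ and $0$ elsewhere. Every chain starts from $\mu_0$, the stationary distribution for $\alpha=0$.

\emph{Case $R_0\le\ell_0$.} The states are $(i,\sigma,y)$ with $y=\pm1$. The reward is $(1+y)/2$ and the features are $(\chi_1,\dots,\chi_k,y)/\sqrt2$. At each step, $y$ is redrawn with probability $1/R_0$, with mean $\sigma\alpha_i$ given by the current label. Independently, the label is redrawn uniformly with probability $1/\ell_0$. Then
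\[
P\chi_i=(1-1/\ell_0)\chi_i,\qquad Py=(1-1/R_0)y+R_0^{-1}\sum_i\alpha_i\chi_i .
\]
The Bellman equation gives
\[
V=\text{const}+\frac{h(R_0)}2y+b\sum_i\alpha_i\chi_i,\qquad b=\frac{\gamma h(R_0)h(\ell_0)}{2R_0}\in\Big[\frac{\ell_0}{16},\frac{\ell_0}2\Big].
\]
So the instance is realizable and $R\le R_0+\ell_0a$. Two copies of the chain can be coupled to meet after a redraw of the label followed by a redraw of $y$. Hence $\tau\le C\ell_0$, and $\ell\le C\ell_0$ by \eqref{eq:lR}.

At stationarity the label is uniform, and the conditional mean of $y$ given the whole label process lies in $[-a,a]$. Thus $\mu\ge\mu_0/2$. This gives $\Var_\mu\ge\frac12\Var_{\mu_0}$ and $\omega\ge1/(4k)$. Put $\pi_0=1$ and $\pi_1=1/R_0$.

\emph{Case $R_0>\ell_0$.} There are two \emph{idle} states and two \emph{payout} states, each pair marked by a sign, and $2k$ \emph{trial} states $(i,\sigma)$. The transitions are as follows.
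\begin{itemize}
\item An idle state moves to a uniform trial state with probability $1/(2R_0^4)$, and otherwise to a uniform idle state.
\item A trial state moves with probability $1/\ell_0$ to a payout state whose sign has mean $\sigma\alpha_i$, and otherwise stays.
\item A payout state moves with probability $1/R_0$ to a uniform idle state, and otherwise stays.
\end{itemize}
For every $\alpha$, the stationary distribution is $\mu_0$. It is uniform within the idle, trial and payout classes, whose masses are proportional to $2R_0^4$, $\ell_0$ and $R_0$.

Let $y_0$ be the sign on idle states and $y_1$ the sign on payout states, both zero elsewhere. The reward is $(1+y_0+y_1)/2$. With $\psi=y_0+h(R_0)y_1$, the features are $(\chi_1,\dots,\chi_k,\psi/R_0)$. We have
\[
Py_0=0,\qquad P\chi_i=(1-1/\ell_0)\chi_i,\qquad Py_1=(1-1/R_0)y_1+\ell_0^{-1}\sum_i\alpha_i\chi_i .
\]
Therefore
\[
V=\text{const}+\frac\psi2+b\sum_i\alpha_i\chi_i,\qquad b=\frac{\gamma h(R_0)h(\ell_0)}{2\ell_0}\in\Big[\frac{R_0}{16},\frac{R_0}2\Big],
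\]
so the instance is realizable and $R\le CR_0$.

The expected time to reach an idle state is at most $2R_0$. So, from any state, the chain is idle at time $\lceil4R_0\rceil$ with probability at least $c$. The two idle states have the same transition law, and hence $\tau\le CR_0$.

For $\alpha=0$, the functions $y_0,y_1,\chi_i$ are orthogonal eigenfunctions of $P$, and
\[
\sum_{t\ge0}\beta^t\ip\psi{P^t\psi}\le\norm{y_0}_\mu^2+R_0^3\norm{y_1}_\mu^2\le2\norm\psi_\mu^2 .
\]
Thus $\ell\le2\ell_0$ for $\alpha=0$, and by continuity $\ell\le3\ell_0$ for small $a$. The matrix $\Sigma$ does not depend on $\alpha$. Let $\pi_0$ be the mass of the trial states and put $\pi_1=\pi_0/\ell_0$.

\emph{Testing.} In both cases, a given step uses a coin whose bias depends on $\alpha_i$ with probability $\pi_1/k$. The Kullback--Leibler divergence between signs of mean $a$ and $-a$ is at most $3a^2$. By the chain rule and convexity, flipping one $\alpha_i$ changes the law of the trajectory by a divergence of at most $3T\pi_1a^2/k$. Choose $a^2=k/(4\pi_1T)$, so that this divergence is below $1$. Assouad's lemma \citep[Theorem~2.12]{tsybakov} states that, under this condition, every estimator satisfies $\max_\alpha\E\norm{\hat\alpha-\alpha}^2\ge cka^2$.

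Under $\mu_0$, the $\chi_i$ are centered, mutually orthogonal, and orthogonal to the last feature. Each has squared norm $\pi_0/k$. Let $b\hat\alpha_i$ be the coefficient of $\chi_i$ in the orthogonal expansion of $\hat V$. Bessel's inequality gives
\[
\Var_\mu(\hat V-V)\ge\frac{\pi_0b^2}{2k}\norm{\hat\alpha-\alpha}^2 .
\]
The worst-case risk is therefore at least $c\pi_0b^2k/(\pi_1T)$. This is of order $d\ell_0^2R_0/T$ in the first case and $d\ell_0R_0^2/T$ in the second, as required. In the first case, $T\ge d\ell_0^2/R_0$ ensures that $a\le1/2$ and $\ell_0a\le R_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
The chain has two independent components. The first is a sign $y$, redrawn uniformly with probability $1/R_0$, and the reward is $(1+y)/2$. Thus $V=\text{const}+h(R_0)y/2$, $R\le R_0$, and $\E\xi_t^2\ge R_0/64$.

The second component waits at a hub, which it leaves with probability $1/(2\ell_0)$. On leaving, it draws a uniform label $(i,\sigma)$, visits positions $j=1,\dots,2\ell_0-1$ in order, and returns to the hub. Let $f_i=\sigma\min\{j,2\ell_0-j\}/\ell_0$ on excursions with index $i$, and $f_i=0$ elsewhere. The features are $(f_1,\dots,f_k,y)/\sqrt2$.

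From any state, the second component is at the hub at time $2\ell_0$ with probability at least $1/4$. Since $R_0\le\ell_0$, it follows that $\tau,\ell\le C\ell_0$. Flipping the sign of any one feature is a symmetry of the chain, so $\Sigma$ and $A_\lambda$ are diagonal.

Let $\rho_t=\ip{f_i}{P^tf_i}/\norm{f_i}_\mu^2$. Different excursions have independent signs, so $\rho_t\ge0$. If $p$ is the stationary mass of one position with index $i$, then $\norm{f_i}_\mu^2\ge p\ell_0/3$ and $\E(f_i(s_1)-f_i(s_0))^2=2p/\ell_0$. Minkowski's inequality then gives $1-\rho_t\le3t^2/\ell_0^2$.

Put $\beta=\gamma\lambda=1-1/n$. Using $\gamma(1-\lambda)\le1/n$ and $\sum_{t\ge1}\beta^{t-1}t^2\le2n^3$,
\[
\frac{(A_\lambda)_{ii}}{\Sigma_{ii}}=1-\sum_{t\ge1}(1-\lambda)\lambda^{t-1}\gamma^t\rho_t\le\min\Big\{1,\frac nH+\frac{6n^2}{\ell_0^2}\Big\}\le\min\Big\{1,\frac{7n^2}{\ell_0^2}\Big\}.
\]
By independence of the components and the identity in \eqref{eq:Zinf},
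\[
\frac{(\Gamma_\lambda)_{ii}}{\Sigma_{ii}}=\E\xi_t^2\cdot\frac{1+2\sum_{t\ge1}\beta^t\rho_t}{1-\beta^2}\ge cR_0\,n\min\{n,\ell_0\}.
\]
The last step uses $\beta^t\rho_t\ge1/8$ for $0\le t\le\min\{n,\ell_0\}/2$. Summing $\Sigma_{ii}(\Gamma_\lambda)_{ii}/(A_\lambda)_{ii}^2$ over $i\le k$ proves the claim.
\end{proof}

\section{Helper Lemmas}

\begin{lemma}\label{lem:mix}
If $\mu f=0$, then $\sum_{k\ge0}\norm{P^kf}_\mu\le7\tau\norm f_\mu$, and $\E(\sum_{t=1}^nf(s_t))^2\le14\tau n\norm f_\mu^2$ at stationarity. Moreover, \eqref{eq:lR} holds.
\end{lemma}
\begin{proof}
Cauchy--Schwarz with respect to the measure $|P^k(s,\cdot)-\mu|$ gives
\[
(P^kf(s))^2\le2\cdot2^{-\lfloor k/\tau\rfloor}\big(P^k(f^2)(s)+\norm f_\mu^2\big).
\]
Hence $\norm{P^kf}_\mu\le2\cdot2^{-\lfloor k/\tau\rfloor/2}\norm f_\mu$. Summing over $k$ proves the first claim, and the variance bound and $\ell\le7\tau$ follow from it. Taking $\beta=0$ gives $\ell\ge1$, and $\norm{P^kf}_\mu\le\norm f_\mu$ gives $\ell\le H$. The span of $P^tr$ is at most $2^{-\lfloor t/\tau\rfloor}$, which gives the bounds on $R$.
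\end{proof}

\begin{lemma}\label{lem:var}
Let $W=V-\min V$. Then $\gamma|V-PV|\le1$ and
\[
\E[\xi_t^2\mid s_t]\le2R+\gamma^2\,\E[W(s_{t+1})^2-W(s_t)^2\mid s_t].
\]
In particular, $\E\xi_t^2\le2R$ at stationarity.
\end{lemma}
\begin{proof}
We have $\gamma(V-PV)=r-(r_0+(1-\gamma)V)$, and both terms lie in $[0,1]$. Also
\[
\E[\xi_t^2\mid s_t=\cdot\,]=\gamma^2\big(P(W^2)-W^2\big)+\gamma^2(W-PW)(W+PW).
\]
The last term is at most $2R$ because $0\le W\le R$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $h=G-PG$ be vector-valued, with $\norm{h(s)}\le1$ and $\norm{G(s)}\le D$ for all $s$, where $1\le D\le n$. With probability at least $1-2T^{-5}$,
\[
\Big\|\frac1n\sum_{t=0}^{n-1}h(s_t)\Big\|^2\le\frac{CDL}n .
\]
\end{lemma}
\begin{proof}
The process $Y_t=\sum_{i<t}h(s_i)+G(s_t)-G(s_0)$ is a martingale. Observed every $\lceil D\rceil$ steps and at time $n$, it has at most $2n/D$ increments, each of norm at most $4D$. A Hilbert-space martingale that starts at zero and has increments bounded by $b_i$ satisfies $\mathbb P(\norm Y\ge x)\le2\exp(-x^2/(2\sum_ib_i^2))$ \citep[Theorem~3.5]{pinelis}. So $\norm{Y_n}^2\le CnDL$ with the stated probability. The boundary term has squared norm at most $4D^2\le4nD$.
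\end{proof}

\end{document}
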